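\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Local convergence of quantized distance-based formation control without rigidity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study gradient formation control on undirected graphs when the distance errors are quantized and the bearings are exact. Sun, Garcia de Marina, Anderson and Cao proved local convergence under uniform, logarithmic and binary quantization for minimally and infinitesimally rigid targets. We prove local convergence for every graph, in every dimension, at every target with positive edge lengths, and for all nondecreasing quantizers that vanish at zero. One neighborhood of the target works for all these quantizers, and the agents converge along paths of finite length to a configuration whose errors lie in the dead zones. A symmetric uniform quantizer with step $\delta_u$ stops the formation by time $4r_0^2/\delta_u^2$, where $r_0$ is the initial distance to the target. We then characterize the targets near which binary quantization gives finite-time convergence and logarithmic quantization gives exponential convergence. Among rigid targets these are exactly the infinitesimally rigid ones. For all other rigid targets we find the exact order of the local worst-case convergence rate under these three quantizers.

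\section{Introduction}

In distance-based formation control, agents move so that certain inter-agent distances take prescribed values. The standard controller is a gradient law, which each agent can implement in its own coordinate frame \cite{KBF}. Digital range sensors return only quantized values, and this makes the closed loop discontinuous.

The effect of quantization was analyzed by Sun, Garcia de Marina, Anderson and Cao \cite{SGAC}. Their main result, Theorem~1 of that paper, concerns minimally and infinitesimally rigid targets in two or three dimensions. It states that the distance errors converge locally to $[-\delta_u/2,\delta_u/2]$ under a uniform quantizer, and to zero under a logarithmic one. They also obtain finite-time convergence for the binary quantizer, treat an asymmetric quantizer, and remark that minimality can be dropped. Their proofs rely on a positive definite matrix formed from the rigidity matrix. This argument does not reach singular targets, such as a collinear triangle or a flat formation of four or more agents in space.

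More is known for exact measurements. Oh and Ahn \cite{OA} used the \L ojasiewicz inequality to prove local asymptotic stability for analytic potentials without infinitesimal rigidity. The recent papers \cite{TZS,TZDS} give criteria for local exponential stability of smooth controllers, including directed ones, at regular configurations of rigid graphs. The nonsmooth \L ojasiewicz inequality of Bolte, Daniilidis and Lewis \cite{BDL} can be applied to one fixed uniform or binary quantizer. It yields qualitative convergence, in a neighborhood and with constants that depend on the quantizer. It does not cover the logarithmic quantizer, whose potential has infinitely many kinks accumulating at zero and hence is not subanalytic.

The aim of this paper is to remove the rigidity hypothesis from the theorem of \cite{SGAC}, and to determine what that hypothesis contributes. We find that it affects the speed of local convergence of the distances, but is not needed for convergence itself.
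\begin{itemize}
\item Theorem~\ref{thm:main} proves local convergence at every target with positive edge lengths, for all monotone quantizers vanishing at zero. The neighborhood and the bounds on overshoot, path length and decay of the potential do not depend on the quantizers. In particular, the neighborhood does not shrink as the quantization is refined.
\item Theorem~\ref{thm:dich} gives a necessary and sufficient condition on the target for local finite-time convergence under binary quantization. The same condition characterizes local exponential convergence under logarithmic quantization.
\item Theorem~\ref{thm:rates} gives matching upper and lower bounds on the worst-case rates near targets that are rigid but not infinitesimally rigid.
\end{itemize}
The main tool is a pair of gradient inequalities that hold simultaneously for all edge forces whose signs agree with those of the distance errors (Lemma~\ref{lem:key}).

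As in \cite{SGAC}, the analysis is local, the agents are single integrators, bearings are not quantized, and the two agents on an edge use the same quantized value. For a flexible target, the limit has the required edge lengths, up to the dead zones, but need not be congruent to the target.

The paper is organized as follows. Section~\ref{sec:back} collects background material. Section~\ref{sec:main} proves the general convergence theorem. Section~\ref{sec:rates} studies the speed of convergence for special quantizers, and Section~\ref{sec:asym} treats the asymmetric uniform quantizer. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.

\section{Background and preliminaries}\label{sec:back}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, and $\B(x,r)$ is the closed ball with center $x$ and radius $r$. For a multi-index $\alpha$ we write $y^\alpha=\prod_i y_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. The letters $c$ and $C$ denote positive constants that may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$.

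\subsection{Graph rigidity}

Let $\G$ be an undirected graph with $n$ vertices and $m\ge1$ edges, and let $(b_{ik})$ be its incidence matrix for some orientation. A configuration is a vector $p=(p_1,\dots,p_n)\in\R^{dn}$, where $d\ge1$ is arbitrary. Edge $k$ has relative position $z_k=\sum_i b_{ik}p_i$, desired length $d_k>0$, and distance error
\[
e_k(p)=\|z_k\|-d_k .
\]
We assume that $\Z=\{p: e(p)=0\}$ is nonempty, and call its points \emph{targets}. A configuration is \emph{non-collocated} if $z_k\ne0$ for all $k$. At such points $e$ is real analytic, and we denote its Jacobian by $J(p)$. This is the rigidity matrix with row $k$ divided by $\|z_k\|$.

Since $|e_k(p)-e_k(p')|\le2\|p-p'\|$, all configurations within distance $\min_kd_k/4$ of a target are non-collocated. On any closed ball of non-collocated configurations,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|J(p)-J(p')\|&\le C\|p-p'\|,\\
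\|e(p')-e(p)-J(p)(p'-p)\|&\le C\|p-p'\|^2 .
\end{aligned}
\end{equation}

For a target $p^*$, let $\Orb\subset\Z$ be the manifold of configurations congruent to $p^*$, and let $K=\ker J(p^*)$ be the space of infinitesimal motions. The target is \emph{rigid} if $\Z$ and $\Orb$ coincide near $p^*$, and \emph{flexible} otherwise. It is \emph{infinitesimally rigid} if $K=T_{p^*}\Orb$. For $n>d$ this is the usual condition $\operatorname{rank}J(p^*)=dn-d(d+1)/2$; see \cite{AR}.

\subsection{Quantizer functions}

\begin{definition}
An \emph{admissible quantizer} is a nondecreasing function $q:\R\to\R$ with $q(0)=0$. We put $\F[q](s)=[q(s-),q(s+)]$. The \emph{dead zone} of $q$ is the closed interval $\{s:0\in\F[q](s)\}$.
\end{definition}

We do not require $q$ to be odd, to satisfy a sector bound, or to have isolated jumps. The four quantizers of \cite{SGAC} are admissible. For $\delta_u>0$ they are as follows, where $\lfloor\cdot\rceil$ rounds to the nearest integer, with ties rounded down.
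\begin{center}
\begin{tabular}{lll}
quantizer & definition & dead zone\\ \hline
symmetric uniform & $q_u(s)=\delta_u\lfloor s/\delta_u\rceil$ & $[-\delta_u/2,\delta_u/2]$\\
logarithmic & $q_l(s)=\sign(s)\exp(q_u(\ln|s|))$, $q_l(0)=0$ & $\{0\}$\\
binary & $\sign(s)$ & $\{0\}$\\
asymmetric uniform & $q_u^*(s)=\delta_u\lfloor s/\delta_u\rfloor$ & $[0,\delta_u]$
\end{tabular}
\end{center}

\subsection{Tools from real analytic geometry}

We use two standard facts. The first is the following form of Hironaka's resolution of singularities \cite[Section~4]{BM}.

\begin{lemma}\label{lem:res}
Let $f\not\equiv0$ be real analytic on an open ball $U\subset\R^N$. There are an $N$-dimensional real analytic manifold $M$ and a proper surjective analytic map $\pi:M\to U$ with the following property. Every point of $M$ is the origin of analytic coordinates $y$ in which $f\circ\pi=u(y)y^\alpha$, where $u$ is analytic and $u(0)\ne0$.
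\end{lemma}

If $f$ is a product of analytic functions, then each factor has the same form in these coordinates, by unique factorization of analytic germs.

The second fact is that a positive semialgebraic function on an interval $(0,s_0)$ equals $(c+o(1))s^\nu$ as $s\to0$, for some $c>0$ and some rational $\nu$ \cite{DM}.

\section{Formation control with quantized measurements}\label{sec:main}

\subsection{Quantized formation controllers}

Assign an admissible quantizer $q_k$ to each edge. We consider the controller of \cite{SGAC}, with the quantizer now allowed to depend on the edge:
\begin{equation}\label{eq:law}
\dot p_i=-\sum_{k=1}^m b_{ik}\,q_k(\|z_k\|-d_k)\,\frac{z_k}{\|z_k\|}.
\end{equation}
Let $\Lambda(e)=\prod_k\F[q_k](e_k)$. A \emph{solution} is a locally absolutely continuous curve of non-collocated configurations such that, for almost every $t$,
\begin{equation}\label{eq:incl}
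\dot p=-J(p)^\top\lambda\quad\text{for some }\lambda\in\Lambda(e(p)).
\end{equation}
The set-valued map in \eqref{eq:incl} is locally bounded, has convex values and a closed graph, and contains the vector field \eqref{eq:law}. Every Filippov solution of \eqref{eq:law} therefore satisfies \eqref{eq:incl}. Filippov solutions exist locally, and can be continued while they stay in a compact set of non-collocated configurations \cite{Fil}. By the uniqueness proved below, the two notions of solution agree.

We use the Lyapunov function of \cite{SGAC},
\[
V=\sum_{k=1}^mV_k(e_k),\qquad V_k(s)=\int_0^sq_k(\tau)\,d\tau .
\]
Each $V_k$ is convex and nonnegative, has subdifferential $\F[q_k]$, and vanishes exactly on the dead zone of $q_k$. By convexity,
\begin{equation}\label{eq:signs}
\lambda_ke_k\ge V_k(e_k)\ge0\qquad\text{for all }\lambda\in\Lambda(e).
\end{equation}
Along a solution we write $e(t)$ and $V(t)$ for the values at $p(t)$.

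\subsection{Properties of quantized formation control systems}

The following properties are standard for subgradient flows; compare \cite{Bre}. We include the proof for completeness.

\begin{lemma}\label{lem:basic}
Solutions are unique in forward time, and depend continuously on the initial condition on compact time intervals. Along every solution,
\begin{equation}\label{eq:energy}
\dot V=-\|\dot p\|^2\ \text{ a.e.},\qquad \|p(t)-p(0)\|^2\le t\,V(0).
\end{equation}
In particular, if $V(T)=0$, then $p(t)=p(T)$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Let $p,p'$ be solutions in a closed ball of non-collocated configurations, with multipliers $\lambda,\lambda'$. The multipliers are bounded, and $(\lambda-\lambda')^\top(e(p)-e(p'))\ge0$ by monotonicity. Hence \eqref{eq:taylor} gives
\[
\tfrac12\tfrac{d}{dt}\|p-p'\|^2\le-(\lambda-\lambda')^\top(e(p)-e(p'))+C\|p-p'\|^2\le C\|p-p'\|^2 .
\]
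Gronwall's inequality proves the first assertion.

The functions $V_k(e_k(\cdot))$ are locally Lipschitz. Take a time $t$ at which they are differentiable and \eqref{eq:incl} holds. The function $\tau\mapsto V_k(e_k(\tau))-\lambda_ke_k(\tau)$ has a minimum at $\tau=t$, so its derivative vanishes there. Summing over $k$ gives $\dot V=\lambda^\top J\dot p=-\|\dot p\|^2$. The second part of \eqref{eq:energy} follows from the Cauchy--Schwarz inequality.
\end{proof}

Applying one isometry of $\R^d$ to all agents preserves $e$, preserves distances in $\R^{dn}$, and maps solutions to solutions. An estimate proved near $p^*$ thus holds, with the same constants, near every point of $\Orb$.

\subsection{Convergence analysis}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let $p^*\in\Z$ be any target. There are constants $\rho\in(0,1)$ and $\eta,C>0$, depending only on $\G$ and $p^*$, with the following property. For all admissible quantizers $q_1,\dots,q_m$ and every initial condition with $0<r_0:=\|p(0)-p^*\|\le\rho$, the solution exists for all $t\ge0$ and satisfies
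\begin{gather}
\|p(t)-p^*\|^2\le(1+r_0^\eta)\,r_0^2,\label{eq:stab}\\
\int_0^\infty\|\dot p\|\,dt\le Cr_0\ln\frac1{r_0},\qquad V(t)\le\frac{2r_0^2}{t}\quad(t>0).\label{eq:lenrate}
\end{gather}
It converges to a configuration $p^\infty$ at which every error $e_k$ lies in the dead zone of $q_k$. In particular:
\begin{itemize}
\item If all edges use the symmetric uniform quantizer, then for $t\ge4r_0^2/\delta_u^2$ the formation is at rest and $|e_k|\le\delta_u/2$ for all $k$.
\item If each edge uses a logarithmic or binary quantizer, then $e(p^\infty)=0$. If $p^*$ is rigid, then $p^\infty$ is also congruent to $p^*$.
\end{itemize}
\end{theorem}

We prepare the proof with two lemmas. The first replaces the positive definiteness of $JJ^\top$ used in \cite{SGAC}.

\begin{lemma}\label{lem:key}
Let $f_1,\dots,f_m$ be real analytic near $0\in\R^N$, with $f_k(0)=0$. There are $\rho_1,C_1>0$ and $a\in(0,1]$ such that the following holds. If $\|x\|\le\rho_1$ and $\lambda\in\R^m$ satisfies $\lambda_kf_k(x)\ge0$ for all $k$, then $g=\sum_k\lambda_k\nabla f_k(x)$ satisfies
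\begin{align}
\sum_{k:\,f_k(x)\ne0}|\lambda_k|\,|f_k(x)|^{1-a}&\le C_1\|g\|,\label{eq:A}\\
\tfrac12\sum_k\lambda_kf_k(x)&\le x^\top g+C_1\|x\|^{1+a}\|g\|,\label{eq:B}\\
\sum_k\lambda_kf_k(x)&\le4\|x\|\,\|g\|.\label{eq:C}
\end{align}
\end{lemma}

For $m=1$, \eqref{eq:A} is the \L ojasiewicz gradient inequality \cite{Loj} and \eqref{eq:C} is a form of the Bochnak--\L ojasiewicz inequality. For the latter, and for finer estimates of the radial derivative of one function, see \cite{KMP}. The idea of proving gradient inequalities by resolution of singularities comes from Bierstone and Milman \cite{BM97} and Feehan \cite{Fee}. A qualitative precursor for two functions is Milnor's observation that the gradients of two nonnegative polynomials cannot point in opposite directions near a common zero \cite[Section~3]{Mil}. What we need here is uniformity in $\lambda$.

\begin{proof}
Discard the functions that vanish identically, and apply Lemma~\ref{lem:res} to $\|x\|^2\prod_kf_k(x)$. Around any point of $\pi^{-1}(0)$ we obtain coordinates in which
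\[
\|\pi(y)\|^2=u_0(y)y^{2\beta},\qquad f_k(\pi(y))=u_k(y)y^{\alpha_k},
\]
with nonvanishing $u_0,\dots,u_m$. The first exponent is even because the function is nonnegative, and $\beta\ne0$ because $\pi(0)=0$.

An analytic function bounded by $C|y^\beta|$ vanishes to order at least $\beta_i$ on each hyperplane $y_i=0$, so it is divisible by $y^\beta$. This applies to the components of $\pi$. It also applies to $f_k\circ\pi$, since $|f_k(x)|\le C\|x\|$. Therefore
\[
\pi(y)=y^\beta h(y),\qquad \alpha_{ki}\ge\beta_i\ \text{ for all }k,i,
\]
where $h$ is analytic and $\|h\|^2=u_0$. Restrict to an open cube $|y_i|<\varepsilon$ on which $|u_k|$ and $\|h\|$ are bounded away from zero, the derivatives of $\pi$ are bounded, and
\[
|\partial_iu_k|\le L|u_k|,\qquad\|\partial_ih\|\le L\|h\|
\]
for some $L\ge1$. Shrink the cube so that $NL\varepsilon\le1/2$.

Let $x=\pi(y)$ with $y$ in this cube. The inequalities are trivial for $x=0$, so assume $x\neq0$. Put $w_i=y_i\,\partial_i\pi(y)\in\R^N$. The chain rule gives
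\[
\nabla f_k(x)^\top w_i=\Bigl(\alpha_{ki}+y_i\frac{\partial_iu_k}{u_k}\Bigr)f_k(x).
\]
Since every product $\lambda_kf_k(x)$ is nonnegative, it follows that
\begin{equation}\label{eq:wi}
g^\top w_i\ge\sum_k(\alpha_{ki}-L|y_i|)\,\lambda_kf_k(x).
\end{equation}

To obtain \eqref{eq:A}, consider the vector $v=\sum_{i:\,y_i\ne0}w_i/|y_i|$, whose norm is bounded on the cube. If $f_k(x)\ne0$, then $\tau_k=\min\{|y_i|:\alpha_{ki}>0\}$ is positive and $|f_k(x)|\ge c\tau_k^{|\alpha_k|}$. Also $NL\le1/(2\tau_k)$. Summing \eqref{eq:wi}, we get
\[
C\|g\|\ge g^\top v\ge\sum_{k:\,f_k(x)\ne0}\Bigl(\frac1{\tau_k}-NL\Bigr)\lambda_kf_k(x)
\ge c\sum_{k:\,f_k(x)\ne0}|\lambda_k|\,|f_k(x)|^{1-1/|\alpha_k|}.
\]

To obtain \eqref{eq:B}, choose $i$ to minimize $|y_i|$ among the indices with $\beta_i>0$. Then $\|x\|\ge c|y_i|^{|\beta|}$. Since $w_i=\beta_ix+y_iy^\beta\partial_ih$, we have
\[
\|w_i/\beta_i-x\|\le L|y_i|\,\|x\|\le C\|x\|^{1+1/|\beta|}.
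\]
Moreover $(\alpha_{ki}-L|y_i|)/\beta_i\ge1/2$ for every $k$. Hence \eqref{eq:wi} yields
\[
\tfrac12\sum_k\lambda_kf_k(x)\le g^\top w_i/\beta_i\le x^\top g+C\|x\|^{1+1/|\beta|}\|g\|.
\]

Finitely many such cubes cover the compact set $\pi^{-1}(0)$. Because $\pi$ is proper and surjective, their images cover some ball $\B(0,\rho_1)$. Decrease $\rho_1$ so that $\|x\|\le1$ and $|f_k(x)|\le1$ on this ball. Let $a$ be the smallest of the numbers $1/|\alpha_k|$ and $1/|\beta|$ over these cubes. This proves \eqref{eq:A} and \eqref{eq:B}. Finally, \eqref{eq:C} follows from \eqref{eq:B} once $C_1\rho_1^a\le1$.
\end{proof}

From now on we take $f_k(x)=e_k(p^*+x)$ and assume $\rho_1\le\frac14\min\{1,d_1,\dots,d_m\}$. By \eqref{eq:signs}, Lemma~\ref{lem:key} applies along solutions in $\B(p^*,\rho_1)$, with $g=-\dot p$. Its constants do not involve the quantizers.

The second lemma follows the classical length argument of \L ojasiewicz \cite{Loj}, which differentiates a concave function of $V$. We build that function from the quantizers, in such a way that its range is bounded independently of them.

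\begin{lemma}\label{lem:length}
There is a constant $C_2$, depending only on $\G$ and $p^*$, such that every solution that stays in $\B(p^*,r)$ during $[0,T]$, with $0<r\le\rho_1$, satisfies
\[
\int_0^T\|\dot p\|\,dt\le C_2\,r\ln(1/r).
\]
\end{lemma}

\begin{proof}
Put $\varphi(s)=\max\{s/r,\,s^{1-a}\}$ for $s>0$, and $C_3=\max\{4,C_1\}$. By \eqref{eq:A} and \eqref{eq:C}, at almost every time,
\begin{equation}\label{eq:phi}
|\lambda_k|\,\varphi(|e_k|)\le C_3\|\dot p\|\qquad\text{whenever }e_k\ne0 .
\end{equation}
The function $\Psi(s)=\int_0^sd\tau/\varphi(\tau)$ is increasing and concave, and
\begin{equation}\label{eq:Psi}
\Psi(2r)\le\int_0^{r^{1/a}}\tau^{a-1}d\tau+\int_{r^{1/a}}^{2r}\frac r\tau\,d\tau\le Cr\ln(1/r).
\end{equation}
For $w\ge0$ and $\sigma\in\{-1,1\}$, define
\[
h_{k\sigma}(w)=\max\{s\in[0,2r]:V_k(\sigma s)\le w\},\qquad
H(w)=\sum_{k,\sigma}\Psi(h_{k\sigma}(w)).
\]
Since $V_k$ is convex, $h_{k\sigma}$ is concave and nondecreasing. The same is then true of $\Psi\circ h_{k\sigma}$ and of $H$. In particular, $H$ is locally Lipschitz on $(0,\infty)$ and has a left derivative $H'_-$ there. Also $0\le H\le2m\Psi(2r)$.

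Consider a time at which $V>0$ and \eqref{eq:incl} holds. Choose $k$ with $w:=V_k(e_k)\ge V/m$, and write $e_k=\sigma s$ with $0<s\le2r$. By \eqref{eq:signs}, $\lambda_k$ is nonzero and has sign $\sigma$. The subgradient inequality $V_k(\sigma s')\ge w+|\lambda_k|(s'-s)$ shows that
\[
h_{k\sigma}(w')\le s+\frac{w'-w}{|\lambda_k|}\qquad(w'\ge0),
\]
with equality at $w'=w$. By concavity of $\Psi$,
\[
\Psi(h_{k\sigma}(w'))\le\Psi(h_{k\sigma}(w))+\frac{w'-w}{|\lambda_k|\varphi(s)} .
\]
Thus the left derivative of the concave function $\Psi\circ h_{k\sigma}$ is at least $1/(|\lambda_k|\varphi(s))$ throughout $(0,w]$. The other terms of $H$ are nondecreasing, so \eqref{eq:phi} gives
\[
H'_-(V/m)\ge\frac1{C_3\|\dot p\|}.
\]
The function $V(t)$ is nonincreasing. Hence, almost everywhere while $V>0$,
\[
\frac d{dt}H(V/m)=-\frac1mH'_-(V/m)\,\|\dot p\|^2\le-\frac{\|\dot p\|}{mC_3}.
\]
Integration bounds the length by $2m^2C_3\Psi(2r)$ on every compact subinterval on which $V>0$. The solution is at rest once $V=0$, so \eqref{eq:Psi} completes the proof.
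\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x=p-p^*$ and $2\rho\le\rho_1$. Define the Borel function
\[
S(e)=\min_{\lambda\in\Lambda(e)}\lambda^\top e,
\]
which satisfies $S\ge V$ by \eqref{eq:signs}. Suppose that $\|x\|\le2r_0$ on $[0,t]$. By \eqref{eq:B}, almost everywhere on this interval,
\[
\frac d{dt}\|x\|^2\le-S(e)+2C_1(2r_0)^{1+a}\|\dot p\|.
\]
We integrate and apply Lemma~\ref{lem:length} with $r=2r_0$. This gives
\begin{equation}\label{eq:master}
\|x(t)\|^2+\int_0^tS(e)\,d\tau\le r_0^2+Cr_0^{2+a}\ln\frac1{r_0}\le(1+r_0^{a/2})\,r_0^2\le2r_0^2,
\end{equation}
provided $\rho$ is small enough in terms of $a$, $C_1$ and $C_2$.

In particular, $\|x\|$ cannot reach $2r_0$. The solution therefore exists for all time, and \eqref{eq:master} holds for every $t$. This proves \eqref{eq:stab} with $\eta=a/2$. Lemma~\ref{lem:length} gives the length bound, so $p(t)$ converges to some $p^\infty$. Since $V$ is nonincreasing and $V\le S$, \eqref{eq:master} gives $tV(t)\le2r_0^2$. Hence $V$ vanishes at $p^\infty$, and every error lies in its dead zone.

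It remains to consider the particular quantizers.
\begin{itemize}
\item For the symmetric uniform quantizer, $V>0$ means that $|e_k|>\delta_u/2$ for some $k$. Then $|\lambda_k|\ge\delta_u$ for all $\lambda\in\Lambda(e)$, and so $S\ge\delta_u^2/2$. By \eqref{eq:master}, this lasts for a time of at most $4r_0^2/\delta_u^2$. Afterwards the formation is at rest, by Lemma~\ref{lem:basic}.
\item The logarithmic and binary quantizers have dead zone $\{0\}$, so $p^\infty\in\Z$. If $p^*$ is rigid, we choose $\rho$ so small that $\Z\cap\B(p^*,2\rho)\subset\Orb$.\qedhere
\end{itemize}
\end{proof}

The initial condition can also be expressed through the distance errors alone.

\begin{corollary}
There is $\varepsilon>0$, depending only on $\G$, the dimension and the realizable distances $d_k>0$, with the following property. For all admissible quantizers, every solution with $\|e(0)\|<\varepsilon$ has finite length and converges to a configuration whose errors lie in the dead zones.
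\end{corollary}

\begin{proof}
Translating a connected component of $\G$ changes neither $e$ nor $J$. We may thus assume that each component initially has its centroid at the origin. The configurations normalized in this way and satisfying $\|e\|\le1$ form a compact set. Remove from it the open balls of radius $\rho(p^*)$ around all $p^*\in\Z$. What remains is compact and disjoint from $\Z$, so $\|e\|$ is bounded below on it by some $\varepsilon\in(0,1]$. An initial condition with $\|e\|<\varepsilon$ lies in one of the removed balls.
\end{proof}

\begin{remark}[\textbf{Inconsistent distances}]
Theorem~\ref{thm:main} also gives convergence to the dead zones near any non-collocated $p^*$ at which $V=0$, even if the $d_k$ are not exactly realizable. Indeed, replace $d_k$ by $\|z_k(p^*)\|$ and $q_k$ by $q_k(\,\cdot+e_k(p^*))$, redefined to be $0$ at $0$. The new quantizers are admissible, and \eqref{eq:incl} is unchanged.
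\end{remark}

\section{Special quantizers: speed of convergence}\label{sec:rates}

\subsection{Nondegenerate targets}

In this section all edges use the same quantizer. We first determine the targets near which convergence is fast.

\begin{definition}
A target $p^*$ is \emph{nondegenerate} if $\Z$ is a smooth manifold near $p^*$ with $T_{p^*}\Z=K$. Otherwise it is \emph{degenerate}.
\end{definition}

Let $P$ denote the orthogonal projection onto $K$.

\begin{lemma}\label{lem:struct}
If $p^*$ is nondegenerate, then $\dist(p,\Z)\le C\|e(p)\|$ for $p$ near $p^*$. If $p^*$ is degenerate, then for small $r$ the set $\{P(p-p^*):p\in\Z\cap\B(p^*,r)\}$ has empty interior in $K$.
\end{lemma}

\begin{proof}
Choose a set $I$ of edges whose rows form a basis of the row space of $J(p^*)$. Write $p=p^*+x+y$ with $x\in K$ and $y\in K^\perp$. By the analytic implicit function theorem, the set $\{e_I=0\}$ is locally a graph $y=\chi(x)$, tangent to $K$ at $p^*$, and $\|y-\chi(x)\|\le C\|e_I(p)\|$. Near $p^*$, this graph contains $\Z$.

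Consider the analytic map $x\mapsto e(p^*+x+\chi(x))$ on a small ball of $K$. If it vanishes identically, then $\Z$ is locally the graph. In that case $p^*$ is nondegenerate and the distance bound holds. Otherwise its zero set has empty interior and contains the projection in the statement. Then $p^*$ is degenerate, because a manifold tangent to $K$ would project onto a neighborhood of $0$.
\end{proof}

By the constant rank theorem, $p^*$ is nondegenerate whenever $J$ has locally constant rank. This includes the generic configurations of every graph. If $p^*$ is infinitesimally rigid, then $\Orb$ has the same dimension as the graph of $\chi$, so both coincide locally with $\Z$. It follows that a rigid target is nondegenerate exactly when it is infinitesimally rigid.

\subsection{Binary and logarithmic quantizers}

\begin{theorem}\label{thm:dich}
Let $p^*\in\Z$, and let all edges use the binary quantizer or all use the logarithmic quantizer.
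\begin{itemize}
\item[(a)] Suppose $p^*$ is nondegenerate and $p(0)$ is close enough to $p^*$. In the binary case the formation stops at a point of $\Z$ by time $C\|e(0)\|$. In the logarithmic case it converges exponentially to a point of $\Z$.
\item[(b)] Suppose $p^*$ is degenerate. For every sufficiently small $r>0$, some solution with $\|p(0)-p^*\|=r$ converges to $p^*$ and never reaches $\Z$. In the binary case it satisfies
\[
\|p(t)-p^*\|\ge r\exp(-Ct).
\]
In the logarithmic case it satisfies
\[
\|p(t)-p^*\|\ge(r^{-2}+Ct)^{-1/2},\qquad\int_0^\infty\|e(t)\|\,dt=\infty .
\]
\end{itemize}
Thus local finite-time convergence under the binary quantizer, and local exponential convergence under the logarithmic quantizer, are each equivalent to nondegeneracy. For a rigid target, each is equivalent to infinitesimal rigidity.
\end{theorem}

For analytic gradient flows, the link between fast convergence and integrability of the kernel is known; see Adams and Simon \cite{AS} and the discussion in \cite{Fee}. Our vector field is discontinuous, and we obtain the slow solution from an invariant region and a degree argument.

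Put $\gamma=1$ in the binary case and $\gamma=2$ in the logarithmic case. For $s\ne0$, every $\ell\in\F[q_l](s)$ satisfies $\exp(-\delta_u/2)\le\ell/s\le\exp(\delta_u/2)$, and $\F[q_l](0)=\{0\}$. In both cases, therefore, all $\lambda\in\Lambda(e)$ satisfy
\begin{equation}\label{eq:gamma}
\lambda^\top e\ge V\asymp\|e\|^\gamma,\qquad\|\lambda\|\le C\|e\|^{\gamma-1},
\end{equation}
where $\|e\|^0=1$. In the logarithmic case, the constants here and below may depend on $\delta_u$.

\begin{proof}
By Theorem~\ref{thm:main}, solutions starting close enough to $p^*$ stay in any prescribed neighborhood of $p^*$ and converge to points of $\Z$.

(a) Suppose $e\ne0$, and let $\bar p$ be a point of $\Z$ nearest to $p$. Lemma~\ref{lem:struct} gives $\|p-\bar p\|\le C\|e\|$. By \eqref{eq:taylor} and \eqref{eq:gamma},
\[
C\|e\|\,\|\dot p\|\ge\lambda^\top J(p)(p-\bar p)\ge c\|e\|^\gamma-C\|e\|^{\gamma+1}.
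\]
Hence $\|\dot p\|\ge c\|e\|^{\gamma-1}$ near $p^*$. For $\gamma=1$ this gives $\dot V\le-c$ until $V=0$. For $\gamma=2$ it gives $\dot V\le-cV$. Since then $\|\dot p\|\le C\|e\|$, the positions also converge exponentially.

(b) Write $p-p^*=\xi=x+y$, with $x\in K$ and $y\in K^\perp$. We have $e=J(p^*)y+O(\|\xi\|^2)$, the matrix $J(p^*)$ is injective on $K^\perp$, and $PJ(p^*)^\top=0$. Together with \eqref{eq:taylor} and \eqref{eq:gamma}, this gives, for small $\xi$,
\begin{equation}\label{eq:xy}
\begin{gathered}
\|y\|\le C(\|e\|+\|x\|^2),\qquad\|J(p)y-e\|\le C\|\xi\|^2,\\
\|\dot x\|\le C\|\xi\|\,\|e\|^{\gamma-1}.
\end{gathered}
\end{equation}

\emph{Step 1: solutions starting in $p^*+K$ move slowly along $K$.}
Let $\xi(0)=v\in K$ with $0<\|v\|\le r$. Then $\|e(0)\|\le C\|v\|^2$. So the ratio $W=V/\|x\|^{2\gamma}$, which is locally Lipschitz while $x\ne0$, satisfies $W(0)\le A_0$ for a constant $A_0$. We will fix a large $A>\max\{A_0,1\}$, and then take $r$ small in terms of $A$.

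If $W\le2A$, then $\|e\|\le CA^{1/\gamma}\|x\|^2$. For small $r$, \eqref{eq:xy} then gives $\|y\|\le\|x\|$, and so $\|\xi\|\le2\|x\|$. If in addition $W\ge A$, then $\|x\|^2\le CA^{-1/\gamma}\|e\|$. In that case \eqref{eq:gamma} and \eqref{eq:xy} give $\|y\|\le C\|e\|$ and
\[
\|y\|\,\|\dot p\|\ge\lambda^\top J(p)y\ge(c-CA^{-1/\gamma})\|e\|^\gamma ,
\]
with $c$ and $C$ independent of $A$. Fix $A$ so that the bracket is at least $c/2$. Then $\|\dot p\|\ge c\|e\|^{\gamma-1}$ at almost all times at which $A\le W\le2A$. At those times
\[
\frac d{dt}\ln W\le-\frac{\|\dot p\|^2}V+2\gamma\frac{\|\dot x\|}{\|x\|}\le-c\|e\|^{\gamma-2}+C\|e\|^{\gamma-1}<0,
\]
provided $r$ is small. Thus $W\le A$ for as long as $x\ne0$, and consequently
\begin{equation}\label{eq:slow}
\|\dot x\|\le C\|x\|\,\|e\|^{\gamma-1}\le C\|x\|^{2\gamma-1}.
\end{equation}
Integration shows that $x$ never vanishes, and that
\begin{equation}\label{eq:lower}
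\|x(t)\|\ge
\begin{cases}
\|v\|\exp(-Ct),&\gamma=1,\\
(\|v\|^{-2}+Ct)^{-1/2},&\gamma=2.
\end{cases}
\end{equation}

\emph{Step 2: one of these solutions converges to $p^*$.}
Let $K_r=\{v\in K:\|v\|\le r\}$. Denote by $p(t;v)$ the solution starting at $p^*+v$, and by $p(\infty;v)\in\Z$ its limit. We claim that this map is continuous on $[0,\infty]\times K_r$. At finite times this follows from Lemma~\ref{lem:basic}. Now fix $v$ and a small $\varepsilon>0$, and choose $T$ with $\|p(T;v)-p(\infty;v)\|<\varepsilon$. For $v'$ near $v$ we also have $\|p(T;v')-p(\infty;v)\|<\varepsilon$. Theorem~\ref{thm:main}, applied at the target $p(\infty;v)$, gives $\|p(t;v')-p(\infty;v)\|\le2\varepsilon$ for all $t\in[T,\infty]$. This proves the claim.

Put $X(t,v)=P(p(t;v)-p^*)$, so that $X(0,\cdot)$ is the identity. Suppose that $X(\infty,v)\ne0$ whenever $\|v\|=r$. By Step~1, the homotopy $X$ then has no zero on the boundary of $K_r$. Hence $X(\infty,\cdot)$ has Brouwer degree one at $0$, and its image contains a neighborhood of $0$ in $K$. This contradicts Lemma~\ref{lem:struct}, because $p(\infty;v)\in\Z\cap\B(p^*,2r)$.

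So $x(t)\to0$ for some $v$ with $\|v\|=r$. Since $e(t)\to0$, \eqref{eq:xy} gives $p(t)\to p^*$. If this solution reached $\Z$, it would stop there and would equal $p^*$, contrary to \eqref{eq:lower}. The lower bounds on $\|p(t)-p^*\|$ also follow from \eqref{eq:lower}. Finally, for $\gamma=2$, \eqref{eq:slow} gives $\frac d{dt}\ln\|x\|\ge-C\|e\|$. Since $x\to0$, the integral of $\|e\|$ diverges.
\end{proof}

\subsection{Exact rates for rigid targets}

Let $p^*$ be rigid. Put $D(p)=\dist(p,\Orb)$ and
\[
\mu(s)=\min\{\|e(p)\|:\ \|p-p^*\|=D(p)=s\}.
\]
The set in this definition is compact. It is nonempty because it contains a dilation of $p^*$ about its centroid. By invariance under isometries, $\|e(p)\|\ge\mu(D(p))$ for all $p$. The function $\mu$ is semialgebraic, and by rigidity it is positive for small $s>0$. Hence there is a rational $\nu\ge1$ such that, for small $s$ and small $D(p)$,
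\begin{equation}\label{eq:order}
\mu(s)\asymp s^\nu,\qquad\|e(p)\|\ge cD(p)^\nu .
\end{equation}
We call $\nu$ the \emph{rigidity order}. The notion is due to Gortler, Holmes-Cerfon and Theran \cite{GHT}, who define it through the growth of an energy after pinning the framework.

If $p^*$ is infinitesimally rigid, then $\nu=1$ by Lemma~\ref{lem:struct}. Otherwise there is a unit vector $v\in K$ normal to $\Orb$. For small $s>0$ we have $D(p^*+sv)=s$ and $\|e(p^*+sv)\|\le Cs^2$, so $\nu\ge2$.

\begin{theorem}\label{thm:rates}
Let $p^*$ be rigid but not infinitesimally rigid, with rigidity order $\nu$. Fix a sufficiently small $r>0$, and let $E(t)$ be the supremum of $\|e(t)\|$ over all solutions starting in $\B(p^*,r)$.
\begin{itemize}
\item For the logarithmic quantizer, $E(t)\asymp t^{-\nu/(2\nu-2)}$ as $t\to\infty$.
\item For the binary quantizer, as $t\to\infty$, we have $E(t)\asymp t^{-\nu/(\nu-2)}$ if $\nu>2$, and $\ln(1/E(t))\asymp t$ if $\nu=2$.
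\item For the symmetric uniform quantizer, the supremum $T(\delta_u)$ of the stopping times of these solutions satisfies $T(\delta_u)\asymp\delta_u^{-2+2/\nu}$ as $\delta_u\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $2r\le\rho$, with $r$ so small that \eqref{eq:order} holds for $s,D(p)\le2r$. By Theorem~\ref{thm:main}, $D(p(t))\le2r$ for all $t$ and all quantizers. We apply \eqref{eq:C} at a point of $\Orb$ nearest to $p(t)$, and then use \eqref{eq:order}. This gives
\begin{equation}\label{eq:speed}
\|\dot p\|\ge\frac{\lambda^\top e}{4D(p)}\ge c\,\frac{\lambda^\top e}{\|e\|^{1/\nu}}\qquad(e\ne0),
\end{equation}
with $c$ independent of the quantizer. For the lower bounds, let $p^s$ be a configuration attaining $\mu(s)$.

\emph{Logarithmic and binary quantizers.}
Put $\kappa=\gamma\nu\ge2$. By \eqref{eq:energy}, \eqref{eq:gamma} and \eqref{eq:speed}, we have $\dot V\le-cV^{2-2/\kappa}$. Hence $E(t)\le Ct^{-\nu/(\kappa-2)}$ if $\kappa>2$, and $E(t)\le C\exp(-ct)$ if $\kappa=2$.

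Suppose $\kappa>2$. Given a large $t$, start at $p^s$ with $s=\varepsilon t^{-1/(\kappa-2)}$, where $\varepsilon$ is a small constant. By \eqref{eq:energy},
\[
\|p(t)-p^s\|^2\le Cts^\kappa=C\varepsilon^{\kappa-2}s^2\le s^2/4 .
\]
Thus $D(p(t))\ge s/2$ and $\|e(t)\|\ge cs^\nu$, which is the matching lower bound.

Suppose $\kappa=2$, so that $\gamma=1$ and $\nu=2$. The target is degenerate, and we take the solution from Theorem~\ref{thm:dich}(b). Let $\bar p\in\Orb$ be nearest to $p(t)$. The solution converges to $p^*$, so \eqref{eq:stab}, applied at $\bar p$ from time $t$ on, gives $\|p^*-\bar p\|\le2D(p(t))$. Therefore
\[
3D(p(t))\ge\|p(t)-p^*\|\ge r\exp(-Ct),
\]
and \eqref{eq:order} gives $E(t)\ge c\exp(-2Ct)$.

\emph{Uniform quantizer.}
Here all constants are independent of $\delta_u$. Since $|q_u(s)|\le2|s|$, we have $V\le\|e\|^2$. While $V>0$, an edge with the largest absolute error satisfies $|e_k|>\delta_u/2$ and
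\[
|\lambda_k|\ge\max\{\delta_u,\,|e_k|-\delta_u/2\}\ge|e_k|/2 .
\]
Thus $\lambda^\top e\ge c\|e\|^2$ and $\|e\|^2\ge c(V+\delta_u^2)$. Now \eqref{eq:speed} gives $\dot V\le-c(V+\delta_u^2)^{2-1/\nu}$, so
\[
T(\delta_u)\le C\int_0^\infty(w+\delta_u^2)^{-2+1/\nu}\,dw\le C\delta_u^{-2+2/\nu}.
\]
Conversely, start at $p^s$ with $s=A\delta_u^{1/\nu}$, where $A$ is a large constant. At the stopping time $T$ we have $\|e\|\le\sqrt m\,\delta_u/2$, and hence $D(p(T))\le C\delta_u^{1/\nu}\le s/2$. By \eqref{eq:energy}, $s^2/4\le TV(0)\le CTs^{2\nu}$. This gives $T\ge c\delta_u^{-2+2/\nu}$.
\end{proof}

\section{Asymmetric uniform quantizer}\label{sec:asym}

Like the binary quantizer, $q_u^*$ jumps at zero. Theorem~\ref{thm:dich} might therefore suggest that finite-time convergence fails at degenerate targets. It does not, because purely repulsive edge forces cannot balance one another. The next result removes the standing rigidity assumption from \cite[Theorem~3]{SGAC}.

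\begin{theorem}
Let $p^*\in\Z$ be any target, let $\rho$ be as in Theorem~\ref{thm:main}, and let all edges use $q_u^*$ with any step $\delta_u>0$. Then every solution starting in $\B(p^*,\rho)$ stops in finite time, with $e_k\in[0,\delta_u]$ for all $k$.
\end{theorem}

\begin{proof}
The solution stays in $\B(p^*,2\rho)$, where the lengths $\|z_k\|$ are bounded above and away from zero. Write $\lambda_k=\lambda_k^+-\lambda_k^-$ in terms of positive and negative parts. If $\lambda_k>0$, then $e_k\ge\delta_u$. So \eqref{eq:signs} and \eqref{eq:C} give
\[
\delta_u\sum_k\lambda_k^+\le\lambda^\top e\le8\rho\|\dot p\| .
\]
Each $\|z_k\|$ is homogeneous of degree one in $p$, and hence $-p^\top\dot p=\sum_k\lambda_k\|z_k\|$. It follows that
\[
\sum_k\lambda_k^-\|z_k\|\le\sum_k\lambda_k^+\|z_k\|+\|p\|\,\|\dot p\| .
\]
Together these bounds give $\sum_k|\lambda_k|\le C(1+1/\delta_u)\|\dot p\|$. While $V>0$, some $e_k$ lies outside $[0,\delta_u]$, and then $|\lambda_k|\ge\delta_u$. Thus $\dot V=-\|\dot p\|^2$ is bounded above by a negative constant until $V=0$.
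\end{proof}

\section{Illustrative examples}\label{sec:ex}

We give two planar targets that are not infinitesimally rigid. The first is rigid and the second is flexible.

\begin{example}[\textbf{Three agents in a line}]
Consider a triangle with $d_{12}=d_{23}=1$ and $d_{13}=2$. The target is rigid, by the equality case of the triangle inequality. It is not infinitesimally rigid, since a transverse velocity of agent~2 belongs to $K$.

Up to congruence, a nearby configuration has $p_1=(-b,0)$, $p_2=(u,h)$ and $p_3=(b,0)$, with $b-1$, $u$ and $h$ small. Then
\[
e_{13}=2(b-1),\qquad e_{12}-e_{23}=2u+O(h^2),\qquad e_{12}+e_{23}-e_{13}\asymp h^2 .
\]
Thus $D(p)^2\le C\|e\|$, and $\nu=2$. By Theorem~\ref{thm:rates}, the worst-case error is of order $1/t$ under logarithmic quantization. Under binary quantization it decays exponentially, and some solutions never stop. Under symmetric uniform quantization the worst-case stopping time is of order $1/\delta_u$.
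\end{example}

\begin{example}[\textbf{A flattened parallelogram}]
Take the cycle with edges $12$, $23$, $34$, $41$, and place the four agents on the horizontal axis at $0,2,3,1$. This target is flexible, since it opens into a parallelogram.

The unit vertical velocity of agent~2 belongs to $K$. Along any smooth curve with this initial velocity, the horizontal contributions to $e_{12}+e_{23}-e_{34}-e_{41}$ cancel, and this quantity equals $\frac34t^2+o(t^2)$. No such curve lies in $\Z$, so the target is degenerate. Theorem~\ref{thm:main} still gives local convergence for all admissible quantizers. Theorem~\ref{thm:dich} shows that, under binary quantization, there are solutions starting arbitrarily close to the target that never stop.
\end{example}

\section{Concluding remarks}\label{sec:concl}

We have shown that the gradient law with monotone quantization of the distance errors converges locally at every target with positive edge lengths, in a neighborhood that does not depend on the quantizers. Both uniform quantizers stop the formation in finite time. The binary and logarithmic quantizers give local finite-time and exponential convergence, respectively, exactly at nondegenerate targets. At the remaining rigid targets, the rigidity order determines the worst-case rates.

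The radius $\rho$ comes from resolution of singularities and is not explicit. We do not know whether the logarithmic factor in the length bound \eqref{eq:lenrate} is necessary. Hysteretic and time-varying quantizers are not covered, since our proofs use a fixed potential $V$.

\end{document}
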